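# A short proof of the oracle lower bound for data with correlated Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone and Silverman showed that soft thresholding estimates the mean of an $n$-variate normal distribution with risk at most $2\log n+1$ times a benchmark supplied by a 'keep or kill' oracle. Under two conditions on the covariance matrix, their main theorem states that no estimator can achieve a factor asymptotically smaller than $2\log n$ times the ratio of the average conditional variance to the average marginal variance. We give a short, self-contained proof of this lower bound, with the same constant. The risk and the benchmark are averaged separately over a sparse prior, and the average risk is bounded by completing a square. Neither of the two conditions is needed: the result holds for every sequence of positive definite covariance matrices.

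*Key Words and Phrases:* Bayes risk, Correlated noise, Minimax lower bound, Oracle inequality, Soft thresholding, Wavelet transform.

## 1 Introduction

Consider a signal recorded at $n$ equally spaced points in the presence of correlated Gaussian noise. After an orthogonal wavelet transform, the data form a vector

$$X\sim N(\theta,V), \tag{1}$$

where $\theta$ holds the wavelet coefficients of the signal and $V$ is a known covariance matrix. One would like to estimate $\theta$ almost as well as an oracle that knows which coordinates are worth keeping. For white noise, Donoho and Johnstone (1994) showed that the price of doing without the oracle is asymptotically a factor $2\log n$ in the risk. Johnstone and Silverman (1994), referred to below as JS, extended the upper bound to general $V$. Their main result, Theorem 2, is the accompanying lower bound. A journal version appeared as Johnstone and Silverman (1997); our numbering and comparisons refer to the 1994 text.

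The quantity to be bounded is the ratio of a risk to a benchmark that depends on $\theta$. JS, following Donoho and Johnstone, absorb the benchmark into the loss function. They must then find and bound the Bayes rule for this modified loss, show that the benchmark is rarely much too large under the prior, and control the loss on the exceptional event. This takes three lemmas. A fourth treats squared error loss by appeal to a scalar Bayes risk calculation of Donoho and Johnstone. The same method is still in use; see Peng (2025, Section B.2.4), who follows Donoho and Johnstone and Averkamp and Houdré (2003).

For white noise there is another route, which we recall from Johnstone's monograph *Gaussian Estimation*. One restricts $\theta$ to have few non-zero entries, so that the benchmark is bounded, and invokes the sharp asymptotics of the minimax risk over such vectors. The work then lies in proving those asymptotics.

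The proof given here clears the denominator before averaging over the prior. Only the prior *mean* of the benchmark then matters, so there is no modified loss, no exceptional event and no constraint on the number of non-zero entries. What remains is a comparison of pairs of normal densities, which we carry out in full.

Several ingredients are borrowed. The sparse product prior is a one-sided version of that of Donoho and Johnstone. Scaling it by the conditional standard deviations, and studying one coordinate with the others held fixed, are ideas of JS. Pairing adjacent vertices of a cube is the device of Assouad (1983); for its use with sparse Bernoulli priors see Arias-Castro *et al.* (2013), and for a coordinatewise reduction in regression with a general design see Ndaoud (2018, Lemma 2 and Theorem 4). The averaging step is itself an elementary inequality. Our contribution is to observe that it removes most of the proof, together with both conditions on $V$.

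Section 2 fixes notation. Section 3 states and proves the theorem, using no result from the papers cited. Section 4 returns to wavelet transforms and closes with some remarks.

## 2 Basic definitions and notation

In the model (1), let $V$ be positive definite, and put

$$\sigma_i^2=V_{ii},\qquad \tau_i^2=1/(V^{-1})_{ii},\qquad \overline{\sigma^2}=n^{-1}\sum_{i=1}^n\sigma_i^2,\qquad \overline{\tau^2}=n^{-1}\sum_{i=1}^n\tau_i^2 .$$

Thus $\sigma_i^2$ is the variance of $X_i$, and $\tau_i^2$ is its conditional variance given the other coordinates. Write $p_\theta$ for the density of $X$ and $E_\theta$ for the corresponding expectation. The risk of an estimator $T=T(X)$ and the *benchmark* are

$$R(T,\theta)=E_\theta\|T-\theta\|^2,\qquad B(\theta)=\overline{\sigma^2}+\sum_{i=1}^n(\theta_i^2\wedge\sigma_i^2).$$

The sum in $B(\theta)$ is the risk attained by an oracle that chooses, for each $i$, the better of the two estimates $X_i$ and $0$. We study the minimax ratio

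$$M(V)=\inf_T\,\sup_{\theta\in\mathbb R^n}\frac{R(T,\theta)}{B(\theta)},$$

the infimum being over all estimators.

Theorem 1 of JS states that, for $n\ge2$, soft thresholding each $X_i$ at $\sigma_i\sqrt{2\log n}$ has risk at most $(2\log n+1)B(\theta)$ for every $\theta$. Hence

$$M(V)\le 2\log n+1. \tag{2}$$

We use (2) only to interpret the lower bound.

## 3 The lower bound

### 3.1 The main theorem

**Theorem 1** *For each $n$, let $V_n$ be any positive definite $n\times n$ matrix, and define $\overline{\sigma^2}$ and $\overline{\tau^2}$ from $V_n$. Then*

$$\liminf_{n\to\infty}\ \frac{1}{2\log n}\,\frac{\overline{\sigma^2}}{\overline{\tau^2}}\,M(V_n)\ \ge\ 1. \tag{3}$$

This is the conclusion of Theorem 2 of JS, who assume in addition that

$$\frac{n^{-1}\sum_i\sigma_i^4}{(\overline{\sigma^2})^2}\le C_1\qquad\text{and}\qquad \frac{\overline{\sigma^2}}{\overline{\tau^2}}\le C_2 \tag{4}$$

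for finite constants $C_1$ and $C_2$ not depending on $n$.

### 3.2 The prior and its Bayes risk

Fix $0<\varepsilon<1$ and $\mu>0$, and set $h_i=\mu\tau_i$. Let $\pi$ be the prior under which the $\theta_i$ are independent, with $\theta_i=h_i$ with probability $\varepsilon$ and $\theta_i=0$ otherwise. Sums over $\theta$ run over the $2^n$ points of its support. Define

$$L(z)=\frac{1-\varepsilon}{\varepsilon}\,e^{-\mu z-\mu^2/2},\qquad q=E\,\frac{L(Z)}{1+L(Z)},\qquad Z\sim N(0,1).$$

**Lemma 1** *For every estimator $T$ and every $i$,*

$$\sum_\theta\pi(\theta)\,E_\theta(T_i-\theta_i)^2\ \ge\ \varepsilon\mu^2\tau_i^2\,q .$$

**Proof.** Pair each $\theta$ having $\theta_i=h_i$ with the point $\theta'$ obtained by setting that coordinate to zero. These pairs partition the support of $\pi$. Put $Z=\tau_i\{V^{-1}(X-\theta)\}_i$. Under $p_\theta$ the vector $V^{-1}(X-\theta)$ is $N(0,V^{-1})$, so $Z$ is $N(0,1)$. Expanding the quadratic form gives

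$$(X-\theta')^TV^{-1}(X-\theta')=(X-\theta)^TV^{-1}(X-\theta)+2\mu Z+\mu^2,$$

and therefore $\pi(\theta')p_{\theta'}(X)=L(Z)\,\pi(\theta)p_\theta(X)$. The pair thus contributes

$$\pi(\theta)E_\theta(T_i-h_i)^2+\pi(\theta')E_{\theta'}T_i^2=\pi(\theta)\,E_\theta\{(T_i-h_i)^2+L(Z)\,T_i^2\} \tag{5}$$

to the sum. For real $t,h$ and $L>0$,

$$(t-h)^2+Lt^2=(1+L)\Big(t-\frac{h}{1+L}\Big)^2+\frac{L}{1+L}\,h^2\ \ge\ \frac{L}{1+L}\,h^2,$$

so (5) is at least $\pi(\theta)h_i^2q$. The weights $\pi(\theta)$ of the points with $\theta_i=h_i$ add up to $\varepsilon$, and the lemma follows. ∎

### 3.3 Proof of Theorem 1

Suppose that an estimator $T$ and a constant $K$ satisfy $R(T,\theta)\le KB(\theta)$ for all $\theta$. Average both sides over $\pi$. On the left, apply Lemma 1 to each coordinate. On the right, note that $\theta_i^2\wedge\sigma_i^2$ has prior mean at most $\varepsilon\sigma_i^2$. This gives

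$$n\varepsilon\,\mu^2\,\overline{\tau^2}\,q\ \le\ \sum_\theta\pi(\theta)R(T,\theta)\ \le\ K\sum_\theta\pi(\theta)B(\theta)\ \le\ K\,\overline{\sigma^2}\,(1+n\varepsilon). \tag{6}$$

Since $M(V_n)$ is the infimum of all such $K$,

$$\frac{\overline{\sigma^2}}{\overline{\tau^2}}\,M(V_n)\ \ge\ \frac{n\varepsilon}{1+n\varepsilon}\,\mu^2q. \tag{7}$$

Now fix $0<c<1$ and, for $n\ge2$, take $\varepsilon=n^{-1}\log n$ and $\mu^2=2c\log n$. Then $n\varepsilon\to\infty$, and for each fixed $z$,

$$\log L(z)=\log\Big(\frac{n}{\log n}-1\Big)-c\log n-z\sqrt{2c\log n}\ \longrightarrow\ \infty .$$

By bounded convergence $q\to1$. The right side of (7) is therefore asymptotic to $2c\log n$, so the lower limit in (3) is at least $c$. Letting $c\uparrow1$ proves the theorem. ∎

## 4 Consequences for wavelet transforms

### 4.1 A bound in terms of the original covariance

Let the original data be $Y\sim N(\mathbf f,\Gamma_n)$, with $\Gamma_n$ positive definite, and let $\mathcal W$ be a discrete wavelet transform or any other orthogonal matrix. Then $X=\mathcal WY$ follows (1) with $\theta=\mathcal W\mathbf f$ and $V_n=\mathcal W\Gamma_n\mathcal W^T$, and squared error is the same in the two domains. As in Section 6.1 of JS, put

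$$\kappa_n=(n^{-1}\operatorname{tr}\Gamma_n)(n^{-1}\operatorname{tr}\Gamma_n^{-1}).$$

The inequality between arithmetic and harmonic means gives $\overline{\tau^2}\ge(n^{-1}\operatorname{tr}V_n^{-1})^{-1}$. Traces are unchanged by orthogonal conjugation, so $\overline{\sigma^2}/\overline{\tau^2}\le\kappa_n$. Theorem 1 now yields

$$\liminf_{n\to\infty}\ \frac{\kappa_n}{2\log n}\,\inf_{\hat{\mathbf f}}\,\sup_{\mathbf f\in\mathbb R^n}\frac{E\|\hat{\mathbf f}-\mathbf f\|^2}{B(\mathcal W\mathbf f)}\ \ge\ 1. \tag{8}$$

This is inequality (30) of JS, with no assumption on $\Gamma_n$ beyond positive definiteness.

For example, suppose that the noise is stationary, with autocovariances

$$\gamma_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}g(\omega)\,d\omega,$$

where $g$ is even, integrable and bounded below by a constant $g_0>0$. For every $u\in\mathbb R^n$,

$$u^T\Gamma_nu=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_su_se^{\mathrm is\omega}\Big|^2g(\omega)\,d\omega\ \ge\ g_0\|u\|^2,$$

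so that $\kappa_n\le\gamma_0/g_0$. By (2) and (8), the minimax ratio has exact order $\log n$. This covers the long-range dependent spectra $g(\omega)=|\omega|^{-\alpha}$ with $0<\alpha<1$. When $\alpha\ge\frac12$ the autocorrelations are not square summable, a case left out by the conditions in Section 3.2 of JS. (The journal version does treat some long-range dependent models.)

### 4.2 Concluding remarks

The averaging in (6) can be read as a change of prior. If $\pi^*(\theta)$ is proportional to $\pi(\theta)B(\theta)$, then

$$\sum_\theta\pi^*(\theta)\,\frac{R(T,\theta)}{B(\theta)}=\frac{\sum_\theta\pi(\theta)R(T,\theta)}{\sum_\theta\pi(\theta)B(\theta)} .$$

Under $\pi^*$, the awkward denominator in the modified loss cancels exactly. JS work with the product prior itself, for which the cancellation is only approximate. They use the first condition in (4) to bound fluctuations under the prior, and the second to absorb the resulting remainder. This explains why neither condition appears above.

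The right side of (7) does not involve $V_n$, so the bound (3) is uniform over all positive definite matrices. In particular it applies to equicorrelated noise whose correlation is below one but tends to one, where Kotekal and Gao (2023) point out that the earlier conditions fail.

For diagonal $V_n$ we have $\overline{\tau^2}=\overline{\sigma^2}$. In that case (2) and (3) give $M(V_n)\sim2\log n$, however unequal the variances, so the constant 1 in (3) cannot be increased. For general $V_n$ the two bounds differ by the factor $\overline{\sigma^2}/\overline{\tau^2}$, as they do in JS, and we do not determine the exact asymptotic value of $M(V_n)$.

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, **59**, 472–481.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, Sér. I, **296**, 1021–1024.

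Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.*, **31**, 110–151.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Johnstone, I. M. *Gaussian Estimation: Sequence and Wavelet Models.* Draft monograph, Stanford University.

Johnstone, I. M. and Silverman, B. W. (1994). Wavelet threshold estimators for data with correlated noise. Manuscript dated December 21, 1994.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc.* B, **59**, 319–351.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Ndaoud, M. (2018). Interplay of minimax estimation and minimax support recovery under sparsity. arXiv:1810.05478.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
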